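# The Entire Regularization Path of the Support Vector Machine Is Stochastically Monotone for Spherical Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hastie, Rosset, Tibshirani and Zhu (2004) computed the support vector machine (SVM) path for two spherical Gaussian classes, and found in a simulation that the most regularized fits beat the maximal margin classifier. We prove that the whole path is ordered. For every dimension, every pair of class sizes and every signal strength, the angle between the coefficient vector and the Bayes direction is stochastically decreasing in the regularization parameter. In particular, the maximal margin end is the worst point of the path. The same ordering holds for logistic regression, regularized discriminant analysis, and losses with a log-concave slope, but not for all convex losses. The proof rests on an exact finite-sample formula for the mean velocity of the path.

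**Keywords:** support vector machines, regularization path, stochastic order, finite-sample theory

## 1. Introduction

We consider $n\ge2$ training points $x_i\in\mathbb R^p$, $p\ge2$, with fixed labels $y_i\in\{-1,+1\}$, of which $n_+$ are positive and $n_-$ negative. A linear classifier is fitted by solving

$$\min_{\beta_0,\beta}\ \sum_{i=1}^n \ell\big(y_i(\beta_0+\beta^Tx_i)\big)+\frac\lambda2\|\beta\|^2 .\tag{1}$$

The intercept is either free, in which case both classes must be present, or fixed at zero. Throughout, $\ell$ is convex, bounded below, $C^2$ outside a finite set, and tends to $\infty$ at $-\infty$. The hinge loss $\ell(a)=[1-a]_+$ gives the SVM with cost $C=1/\lambda$. The coefficient vector $\beta_\lambda$ is unique for each $\lambda>0$.

Hastie et al. (2004) showed how to compute the SVM for all $\lambda$, and used the path to question the habit of maximizing the margin. Their Section 5.2 simulates the model

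$$x_i=c+y_i\mu+\sigma\xi_i,\qquad \xi_i\ \text{independent } N(0,I_p),\quad \mu\ne0,\tag{2}$$

with $n=40$ and $p=50$. Their Figure 10 plots the angle $\theta_\lambda\in[0,\pi]$ between $\beta_\lambda$ and the Bayes direction $\mu$. For the SVM, logistic regression and discriminant analysis alike, the most regularized fits did best.

No such statement holds for every sample, since the maximal margin direction can happen to lie arbitrarily close to $\mu$. We show that it holds in distribution, between any two points of the path. In (2) we take $c=0$ if no intercept is fitted. The event $\beta_\lambda=0$ does not depend on $\lambda$ (Section 2), and we put

$$P_\lambda(\theta)=\Pr(\beta_\lambda\neq0,\ \theta_\lambda\le\theta).$$

We call the path *monotone* if $P_\lambda(\theta)$ is nondecreasing in $\lambda$ for every $\theta$.

A loss has a *log-concave slope* if it is nonincreasing and $-\ell'$ is log-concave. The hinge, logistic, exponential, squared hinge and Huberized hinge losses all qualify.

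**Theorem 1** *In model (2), with or without an intercept, the path is monotone if $\ell$ has a log-concave slope or if $\ell(a)=(1-a)^2/2$. For the hinge loss, $P_\lambda(\theta)$ is strictly increasing in $\lambda$ for every $\theta\in(0,\pi)$, provided that $n_+,n_-\ge2$ when an intercept is fitted.*

The SVM direction is constant for small $\lambda$ and for large $\lambda$ (Hastie et al., 2004), which defines $\theta_0$ and $\theta_\infty$. In the strict case, then, $P_0<P_\lambda<P_\infty$ on $(0,\pi)$. The end $\lambda=0$ is the maximal margin separator whenever the data are separable.

The angle determines the usual measures of accuracy. We treat $\beta_\lambda=0$ as random guessing.

**Corollary 2** *For the losses in Theorem 1, each of the following improves stochastically as $\lambda$ increases:*

1. *the true positive rate of the score $\beta_\lambda^Tx$ at any given false positive rate, and the area under its ROC curve;*
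2. *the test error, when there is no intercept;*
3. *the test error of $\operatorname{sign}[\beta_\lambda^T(x-\bar x)]$ under equal priors, when an intercept is fitted and $n_+=n_-$.*

**Proof** Let $\tau=\|\mu\|/\sigma$. The ROC curve is $t\mapsto\Phi(\Phi^{-1}(t)+2\tau\cos\theta_\lambda)$, and the error in part 2 is $\Phi(-\tau\cos\theta_\lambda)$. In part 3, $\beta_\lambda$ depends only on the centered data, which are independent of $\bar x$. The error is therefore $\frac12\Phi(\zeta-\tau\cos\theta_\lambda)+\frac12\Phi(-\zeta-\tau\cos\theta_\lambda)$, with $\zeta\sim N(0,1/n)$ independent of $\theta_\lambda$. Each expression is monotone in $\theta_\lambda$. ■

Sections 2 and 3 derive the mean velocity of the angle for an arbitrary loss, and Section 4 determines its sign. Section 5 treats data-dependent indexings of the SVM path and a nonparametric family of class distributions. Section 6 gives a converse. Earlier work is discussed in Section 7.

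## 2. Problem Setup

Translating the data, and rescaling the data and $\lambda$, we may assume $c=0$ and $\sigma=1$. Put $e=\mu/\|\mu\|$. The $n\times p$ data matrix is

$$X=me^T+\Xi,\qquad m_i=y_i\tau_i,$$

where $\Xi$ has independent standard normal entries. In model (2) all $\tau_i$ equal $\tau$. Until Section 4 they may be any fixed numbers.

### 2.1 Optimality Conditions

Let $F_0(v)=\sum_i\ell(y_iv_i)$. Set $F=F_0$ if there is no intercept, and $F(v)=\min_{\beta_0}F_0(v+\beta_0\mathbf 1)$ otherwise. Then $F$ is finite and convex, and $\beta$ solves (1) exactly when there is a multiplier $r\in\mathbb R^n$ with

$$v=X\beta,\qquad \lambda\beta=X^Tr,\qquad -r\in\partial F(v).\tag{3}$$

Write $\alpha_i=y_ir_i$, and let $a_i=y_i(v_i+\beta_0)$ be the margins. The last condition in (3) says that $-\alpha_i\in\partial\ell(a_i)$, and that $\sum_iy_i\alpha_i=0$ if there is an intercept. Hence

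$$\sum_i\alpha_ia_i=r^Tv=\lambda\|\beta\|^2.\tag{4}$$

We have $\beta=0$ exactly when $0\in X^T\partial F(0)$, which does not involve $\lambda$.

Monotonicity of $\partial F$ gives $(\lambda\beta_\lambda-\lambda'\beta_{\lambda'})^T(\beta_\lambda-\beta_{\lambda'})\le0$, and so $\|\beta_\lambda-\beta_{\lambda'}\|\le|\lambda-\lambda'|\,\|\beta_\lambda\|/\lambda'$. Thus $\theta_\lambda$ is locally Lipschitz. With a dot denoting $d/d\lambda$,

$$|\dot\theta_\lambda|\le1/\lambda.\tag{5}$$

### 2.2 One Coordinate for the Fit and the Multiplier

The pairs $(v,r)$ with $-r\in\partial F(v)$ are in bijection with the points $s=v-r$ of $\mathbb R^n$. The inverse is

$$v(s)=\arg\min_v\{F(v)+\tfrac12\|v-s\|^2\},\qquad r(s)=v(s)-s.$$

The map $v(s)$ is 1-Lipschitz and is the gradient of a convex function (Minty, 1962; Moreau, 1965). For almost every $s$ it therefore has a symmetric derivative $J$ with $0\preceq J\preceq I$. We put $H=I-J$, so that $dv=J\,ds$ and $dr=-H\,ds$.

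The scalar map $A(t)=\arg\min_a\{\ell(a)+\frac12(a-t)^2\}$ is $C^1$ outside a finite set. Define

$$j_i=A'(a_i-\alpha_i),\qquad h_i=1-j_i,\qquad H_0=\operatorname{diag}(h_i).$$

Where $\ell$ is $C^2$ we have $h_i/j_i=\ell''(a_i)$. At a kink, with $\alpha_i$ interior to its range, $j_i=0$ and $h_i=1$. Without an intercept, $H=H_0$.

**Lemma 3** *With an intercept, for almost every $s$ either $H=0$, or all the $h_i$ are defined, $\sum_ih_i>0$, and*

$$H=H_0-\frac{H_0\mathbf 1\mathbf 1^TH_0}{\sum_ih_i}.\tag{6}$$

**Proof** Let $r^0(s)$ be the multiplier map of $F_0$. Its $i$th coordinate is a nonincreasing function of $s_i$ alone. We have $r(s)=r^0(s+\beta_0\mathbf 1)$, where $\beta_0$ is any root of $\mathbf 1^Tr^0(s+\beta_0\mathbf 1)=0$. Fix a root, and call $i$ exceptional if $A$ is not $C^1$ near $a_i-\alpha_i=y_i(s_i+\beta_0)$. For almost every $s$ at most one index is exceptional.

Suppose $h_k=0$ for all non-exceptional $k$. Perturb $s$ by $\delta$, and perturb $\beta_0$ by $-\delta_i$ if some $i$ is exceptional. This changes $r^0$ by $o(\|\delta\|)$. Adjusting $\beta_0$ to restore the zero sum moves all coordinates in the same direction, and so also changes $r^0$ by $o(\|\delta\|)$. Hence $H=0$.

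Now suppose $h_k>0$ for some non-exceptional $k$. If some $i$ is exceptional, then $s$ solves one of finitely many equations $\mathbf 1^Tr^0(s+(t-s_i)\mathbf 1)=0$, with a nonzero partial derivative in $s_k$. Such $s$ form a null set. If no index is exceptional, the implicit function theorem gives (6). ■

## 3. The Path

We fix $\lambda$ and express the data in terms of the solution. The Jacobian of this substitution will cancel the denominator of $\dot\beta_\lambda$, leaving a polynomial that can be averaged exactly.

### 3.1 A Change of Variables

Let $\mathcal S=\{s:r(s)^Tv(s)>0\}$. For $s\in\mathcal S$ put $\rho=(r^Tv/\lambda)^{1/2}$. Given also a unit vector $u\in\mathbb R^p$, let the columns of $O$ and $O'$ be orthonormal bases of $u^\perp$ and $r^\perp$. Locally we choose them smoothly in $u$ and $r$. For $\Gamma\in\mathbb R^{(n-1)\times(p-1)}$ set

$$X=vu^T/\rho+O'\Gamma O^T.\tag{7}$$

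This $X$ satisfies (3) with $\beta=\rho u$. Conversely, by (4), every $X$ with $\beta_\lambda\ne0$ has one representation (7) for each of its multipliers. The measure $du\,ds\,d\Gamma$, where $du$ is surface measure, does not depend on the bases.

The derivative of $(v(s)-X\beta,\ \lambda\beta-X^Tr(s))$ with respect to $(s,\beta)$ is

$$N=\begin{pmatrix}J&-X\\X^TH&\lambda I\end{pmatrix},\qquad \det N=\lambda^p\det(J+XX^TH/\lambda).$$

If $J$ is invertible, then $XX^T$ and $HJ^{-1}$ are positive semidefinite, so $\det N>0$. Replacing $J$ by $J+\varepsilon I$ shows that $\det N\ge0$ in general.

**Lemma 4** *Almost every $X$ with $\beta_\lambda\ne0$ has exactly one representation (7), and at that representation $J$ exists and $\det N>0$. On this set of matrices,*

$$dX=\frac{\rho^{\,p-1-n}\det N}{2\lambda\|r\|^{p-1}}\,du\,ds\,d\Gamma.\tag{8}$$

**Proof** Write a tangent vector to the sphere as $O\delta$. The three blocks

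$$dX\,u,\qquad O^TdX^Tr/\|r\|,\qquad O'^TdX\,O$$

are orthonormal coordinates for a variation $dX$. The first two do not involve $d\Gamma$, and the third is $d\Gamma$ plus a linear function of $(ds,\delta)$. So the Jacobian of (7) is $|\det M|/\|r\|^{p-1}$, where $M$ maps $(ds,\delta)$ to $(dX\,u,\ O^TdX^Tr)$.

To compare $M$ with $N$, substitute

$$d\beta=(t+\nabla\rho^Tds)\,u+\rho O\delta,\qquad t\in\mathbb R.$$

This substitution has absolute determinant $\rho^{p-1}$. Let $(N_1,N_2)=N(ds,d\beta)$, and use the volume-preserving output coordinates

$$N_1,\qquad O^TN_2,\qquad u^TN_2-r^TN_1/\rho.$$

When $t=0$, differentiating $X\beta=v$ and $X^Tr=\lambda\beta$ gives $N_1=\rho\,dX\,u$ and $N_2=dX^Tr$, so the last coordinate vanishes. The coefficient of $t$ in that coordinate is $\lambda+r^TXu/\rho=2\lambda$. Hence $\rho^{p-1}\det N=2\lambda\rho^n|\det M|$, which gives the Jacobian in (8).

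The map (7) is locally Lipschitz, so the area formula applies: the integral of its Jacobian over a set equals the measure of the image, counted with multiplicity (Evans and Gariepy, 1992, Section 3.3). In particular, the points where $J$ fails to exist or $\det N=0$ have a null image.

Suppose $X$ lies outside this image and has two multipliers $r$ and $r+\eta$. Then $X^T\eta=0$, and convexity of $\partial F(v)$ gives $v(s-t\eta)=v(s)$ for $0\le t\le1$. Hence $J\eta=0$ and $H\eta=\eta$. This gives $N(\eta,0)=0$, so $\eta=0$. The multiplicity is therefore one, and (8) follows. ■

We write $s_\lambda$ for this almost surely unique $s$.

### 3.2 The Velocity

By (8), $u\ne\pm e$ almost surely. Choose the first column of $O$ to be $o_1=(e-u\cos\theta)/\sin\theta$, and denote the columns of $XO$ by $g_1,\dots,g_{p-1}$.

**Lemma 5** *For almost every $X$ with $\beta_\lambda\neq0$, the path is differentiable at $\lambda$, and*

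$$-\rho\,\dot\theta_\lambda\det N=\lambda^{p-2}\,g_1^TH\operatorname{adj}\Big(J+\frac1\lambda\sum_{k=2}^{p-1}g_kg_k^TH\Big)v.\tag{9}$$

**Proof** Take $X$ as in Lemma 4. As $\lambda'\to\lambda$, the multipliers at $\lambda'$ stay bounded, and each limit point is a multiplier at $\lambda$. They therefore converge to $r$. Expanding (3) gives

$$N(\Delta s,\Delta\beta)+(0,\beta\,\Delta\lambda)=o(\|\Delta s\|+\|\Delta\beta\|+|\Delta\lambda|).$$

Since $N$ is invertible, the path is differentiable and $N(\dot s,\dot\beta)=(0,-\beta)$. Eliminating,

$$\dot\beta=-(\beta+X^TH\dot s)/\lambda,\qquad (J+XX^TH/\lambda)\,\dot s=-v/\lambda.$$

Now $-\rho\dot\theta_\lambda=o_1^T\dot\beta$. So the left side of (9) equals $\lambda^{p-2}g_1^TH\operatorname{adj}(J+XX^TH/\lambda)v$.

For any square matrix $B$ and vector $q$,

$$q^T\operatorname{adj}(B)\,v=-\det\begin{pmatrix}B&v\\q^T&0\end{pmatrix}.\tag{10}$$

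This is unchanged if a matrix of the form $vb^T$ or $bq^T$ is added to $B$. Take $q=Hg_1$. The first two terms of $XX^T=vv^T/\rho^2+g_1g_1^T+\sum_{k\ge2}g_kg_k^T$ may then be dropped. ■

### 3.3 The Mean Velocity

For a set $I$ of observations, define

$$W_I=(\lambda+\partial_z)^{p-2}\prod_{i\notin I}(j_i+zh_i)\Big|_{z=0}\ \ge0.$$

Below, $\det_I(\cdots)$ is the determinant with one row of the displayed form for each $i\in I$. Without an intercept, put

$$D(s)=\sum_{|I|=2}W_I\ \det\nolimits_I(\tau_i,\alpha_i)\ \det\nolimits_I(h_ia_i,\ j_i\alpha_i).\tag{11}$$

With an intercept, put $D(s)=0$ if $H=0$, and otherwise

$$D(s)=\frac1{\sum_ih_i}\sum_{|I|=3}W_I\ \det\nolimits_I(y_i,\tau_i,\alpha_i)\ \det\nolimits_I(h_iy_i,\ h_ia_i,\ j_i\alpha_i).\tag{12}$$

Finally, define the positive weight

$$w(\theta,s)=\frac{|S^{p-2}|\,\rho^{\,p-n-2}\sin^{p-1}\theta}{2\lambda(2\pi)^{(n+p-1)/2}\|r\|^{p+1}}\exp\Big\{-\frac12\Big\|\frac v\rho-m\cos\theta\Big\|^2-\frac{(m^Tr)^2\sin^2\theta}{2\|r\|^2}\Big\}.\tag{13}$$

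Here $|S^{p-2}|$ is the area of the unit sphere in $\mathbb R^{p-1}$, with $|S^0|=2$.

**Theorem 6** *For every $\lambda>0$ and every bounded Borel function $\chi$,*

$$\mathrm E\big[-\dot\theta_\lambda\,\chi(\theta_\lambda,s_\lambda);\ \beta_\lambda\ne0\big]=\int_0^\pi\!\!\int_{\mathcal S}\chi(\theta,s)\,w(\theta,s)\,D(s)\,ds\,d\theta.\tag{14}$$

*Moreover, $\iint w|D|\le1/\lambda$.*

**Proof** By (5), all the integrals below converge absolutely, and the last assertion follows from (14).

*Integrating over $\Gamma$.* The Gaussian density of $X$ factors over the three orthogonal blocks used in Lemma 4. At the matrix (7), the first two blocks take the values $v/\rho$ and $0$. They contribute the exponential and the power of $2\pi$ in (13). Under the remaining factor, the $g_k$ are independent Gaussian vectors with covariance $\Pi=I-rr^T/\|r\|^2$. The mean of $g_1$ is $\Pi m\sin\theta$, and the others are centered.

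Expression (9) is linear in $g_1$, so we replace $g_1$ by its mean. A function $G(B)$ of the form (10) is affine along every rank-one direction. Consequently, for $k\ge2$,

$$\mathrm E\,G(B+g_kg_k^TH/\lambda)=(1+\partial_z/\lambda)\,G(B+z\Pi H)\big|_{z=0}.$$

Applying this once for each $k$, the average of (9) is

$$\frac{\sin\theta}{\|r\|^2}\,(\lambda+\partial_z)^{p-2}Q(z)\Big|_{z=0},\qquad Q(z)=\|r\|^2\,m^T\Pi H\operatorname{adj}(J+z\Pi H)\,v.$$

The factor $\det N$ in (9) is the one supplied by (8). The remaining integrand depends on $u$ only through $\theta$, and the sphere contributes $|S^{p-2}|\sin^{p-2}\theta\,d\theta$. This proves (14) with $D=(\lambda+\partial_z)^{p-2}Q|_{z=0}$.

*Evaluating $Q$.* Since $Q$ is a polynomial, it suffices to take $z>0$. Put

$$B=J+zH,\qquad R=HB^{-1},\qquad S=I-zR=JB^{-1}.$$

The rank-one update formula for the adjugate gives

$$Q(z)=\det B\,\big[(r^TSr)(m^T\Pi Rv)+z(m^T\Pi Rr)(r^TRv)\big].$$

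As $\Pi r=0$, we have $z\,m^T\Pi Rr=-m^T\Pi Sr$. The bracket is then a $2\times2$ determinant, in which $\Pi m$ may be replaced by $m$:

$$Q(z)=\det B\cdot\det\big[(m,r)^T(Rv,\ Sr)\big].\tag{15}$$

Without an intercept, $\det B=\prod_i(j_i+zh_i)$, and row $i$ of $(Rv,Sr)$ is $(h_iv_i,\ j_ir_i)/(j_i+zh_i)$. Expand (15) by the Cauchy–Binet formula, and multiply row $i$ of both factors by $y_i$. This gives (11).

With an intercept, $Q=0$ if $H=0$. Otherwise let $B_0,R_0,S_0$ be the diagonal matrices formed from $H_0$. From (6) and the rank-one update formulas,

$$\det B=\frac{\mathbf 1^TR_0\mathbf 1}{\sum_ih_i}\det B_0,\qquad R=R_0-\frac{R_0\mathbf 1\mathbf 1^TR_0}{\mathbf 1^TR_0\mathbf 1}.$$

Thus $Rv$ and $Sr$ differ from $R_0v$ and $S_0r$ by multiples of $R_0\mathbf 1$. Both are orthogonal to $\mathbf 1$, because $R\mathbf 1=0$ and $\mathbf 1^Tr=0$. So (15) becomes

$$Q(z)=\frac{\det B_0}{\sum_ih_i}\,\det\big[(\mathbf 1,m,r)^T(R_0\mathbf 1,\ R_0v,\ S_0r)\big].$$

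Here $v$ may be replaced by $v+\beta_0\mathbf 1$. The same expansion now gives (12). ■

Take $\chi=\chi(\theta)$ continuous, and put $\Psi(t)=\int_t^\pi\chi$. Then $\mathrm E[\Psi(\theta_\lambda);\beta_\lambda\ne0]=\int\chi P_\lambda\,d\theta$. Integrating (14) over $\lambda$ therefore gives

$$P_{\lambda_2}(\theta)-P_{\lambda_1}(\theta)=\int_{\lambda_1}^{\lambda_2}\!\!\int_{\mathcal S}w(\theta,s)D(s)\,ds\,d\lambda\quad\text{for almost every }\theta.\tag{16}$$

## 4. The Sign of the Velocity

We now prove Theorem 1, so all $\tau_i=\tau>0$. Since $P_\lambda$ is right-continuous, (16) reduces monotonicity to the inequality $D\ge0$.

### 4.1 The Hinge Loss

Following Hastie et al. (2004), let $\mathcal L,\mathcal E,\mathcal R$ be the observations with $a_i<1$, $a_i=1$ and $a_i>1$. Subscripts $\pm$ indicate the class. The rows of the second determinant in (12) are

$$(0,0,1)\ \text{on }\mathcal L,\qquad (y_i,1,0)\ \text{on }\mathcal E,\qquad (0,0,0)\ \text{on }\mathcal R.$$

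A nonzero term needs one point from each of $\mathcal L$, $\mathcal E_+$ and $\mathcal E_-$. In (11) it needs one point from each of $\mathcal L$ and $\mathcal E$.

Put $c_k=(\lambda+\partial_z)^{p-2}z^k|_{z=0}\ge0$. When such points exist, (11) becomes

$$D=\tau\,c_{|\mathcal E|-1}\,|\mathcal L|\sum_{i\in\mathcal E}(1-\alpha_i),\tag{17}$$

and (12) becomes

$$D=\frac{4\tau\,c_{|\mathcal E|-2}}{|\mathcal E|}\Big[|\mathcal L_+||\mathcal E_-|\sum_{i\in\mathcal E_+}(1-\alpha_i)+|\mathcal L_-||\mathcal E_+|\sum_{i\in\mathcal E_-}(1-\alpha_i)\Big].\tag{18}$$

Otherwise $D=0$. Both expressions are nonnegative, because $\alpha_i\le1$.

For strictness without an intercept, put one point in $\mathcal E$ with $\alpha_i=1/2$, one in $\mathcal L$ with $a_i=1/2$, and the rest in $\mathcal R$. With an intercept, do this in each class. Since $c_0=\lambda^{p-2}$, we get $D>0$ on an open subset of $\mathcal S$. The right side of (16) is then positive for all $\theta\in(0,\pi)$.

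Approach any such $\theta$ from the right through values at which (16) holds. Fatou's lemma gives $P_{\lambda_2}(\theta)>P_{\lambda_1}(\theta)$.

### 4.2 Squared Error

This loss gives the direction of regularized linear discriminant analysis. Here $j_i=h_i=1/2$ and $a_i=1-\alpha_i$. Adding the last column to the preceding one shows that the second determinant in each term of (11) or (12) is a positive multiple of the first. Hence $D\ge0$.

### 4.3 Log-Concave Slopes

For logistic regression, individual terms of $D$ can be negative. We group the terms and use (4).

**Lemma 7** *If $\ell$ has a log-concave slope, then $D\ge0$ almost everywhere on $\mathcal S$.*

**Proof** All $\alpha_i$ are nonnegative. If $\alpha_i=0$, the nonnegative function $A(t)-t$ is at a minimum, so $h_i=0$ and $j_i=1$. Such an observation contributes a zero row or a factor 1, and we discard it.

Number the others in increasing order of $a_i-\alpha_i$, and put $\kappa_i=h_i/(j_i\alpha_i)$. At a smooth point of the loss, $\kappa_i$ is minus the derivative of $\log(-\ell')$. A log-concave slope can jump only at the end of its support, where $\kappa_i=\infty$. Hence

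$$a_i\ \text{and}\ \kappa_i\ \text{are nondecreasing in }i,\qquad \alpha_i\ \text{is nonincreasing in }i.$$

The sums in (11) and (12) are linear in each pair $(j_i,h_i)$. We may replace any $j_i=0$ by $\varepsilon h_i/\alpha_i$, which preserves the ordering for small $\varepsilon$, and let $\varepsilon\downarrow0$ at the end. Rescaling each pair, we may then assume $j_i=1$ and $h_i=\kappa_i\alpha_i$, with $\kappa_i$ finite.

Let $k<l$ lie outside a set $I$. There are $U,V\ge0$ such that $W_{I\cup k}=U+h_lV$ and $W_{I\cup l}=U+h_kV$. Therefore

$$\kappa_lW_{I\cup l}-\kappa_kW_{I\cup k}=(\kappa_l-\kappa_k)U+\kappa_k\kappa_l(\alpha_k-\alpha_l)V\ge0.\tag{19}$$

*No intercept.* Formula (11) reads

$$D=\tau\sum_{i<k}W_{ik}\,\alpha_i\alpha_k(\alpha_i-\alpha_k)\big[(\kappa_k-\kappa_i)a_k+\kappa_i(a_k-a_i)\big].$$

The second summand in the bracket is nonnegative, and we drop it. Fix $i$, and define

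$$\omega_k=(\alpha_i-\alpha_k)(\kappa_k-\kappa_i)W_{ik}\quad(k>i),\qquad \omega_k=0\quad(k\le i).$$

If $\kappa_k=0$, then $\omega_k=0$. Otherwise, for $k>i$, $\omega_k$ is the product of $\alpha_i-\alpha_k$, $1-\kappa_i/\kappa_k$ and $\kappa_kW_{ik}$. These factors are nonnegative and nondecreasing in $k$, the last by (19). Chebyshev's sum inequality and (4) give

$$\sum_k\alpha_ka_k\omega_k\ \ge\ \frac{\big(\sum_k\alpha_ka_k\big)\big(\sum_k\alpha_k\omega_k\big)}{\sum_k\alpha_k}\ \ge\ 0.$$

Multiplying by $\tau\alpha_i$ and summing over $i$ gives $D\ge0$.

*With an intercept.* A triple from a single class contributes nothing, since its first determinant has two proportional columns. Consider $i<k$ in one class and $l$ in the other. The product of the two determinants is

$$2\tau\,\alpha_i\alpha_k\alpha_l(\alpha_i-\alpha_k)\big[\kappa_l(\kappa_k-\kappa_i)(a_k+a_l)+\kappa_i(\kappa_k+\kappa_l)(a_k-a_i)\big].$$

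Again we drop the second summand. Fix $i$, and define

$$\omega_{kl}=(\alpha_i-\alpha_k)(\kappa_k-\kappa_i)\kappa_lW_{ikl}\quad(k>i),\qquad\omega_{kl}=0\quad(k\le i).$$

By (19) and the argument above, this is nonnegative and nondecreasing in each index.

Draw $k$ from the class of $i$ and $l$ from the other class, independently, with probabilities proportional to $\alpha_k$ and $\alpha_l$. Chebyshev's inequality in each index gives

$$\mathrm E[(a_k+a_l)\omega_{kl}]\ge(\mathrm Ea_k+\mathrm Ea_l)\,\mathrm E\omega_{kl}.$$

The two classes have equal total weight, so $\mathrm Ea_k+\mathrm Ea_l=2\sum_t\alpha_ta_t/\sum_t\alpha_t$. This is positive by (4). Summing over $i$ gives $D\ge0$. ■

This completes the proof of Theorem 1.

## 5. Further Consequences for the SVM

### 5.1 Other Ways of Indexing the Path

One may select an SVM by its margin width, by its total hinge loss, or by $\sum_i\alpha_i$, as in the $\nu$-SVM (Schölkopf et al., 2000). Each is a function of $(\lambda,s_\lambda)$ that is nondecreasing along the path. The selected $\lambda$ is then random, but the ordering persists.

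**Corollary 8** *For the SVM in model (2), let $T$ be a Borel function such that $T(\lambda,s_\lambda)$ is nondecreasing along every path. Put $\Lambda_t=\sup\{\lambda:T(\lambda,s_\lambda)<t\}$, with $\sup\emptyset=0$. Then $\Pr(\beta\ne0,\ \theta_{\Lambda_t}\le\theta)$ is nondecreasing in $t$ for every $\theta$.*

**Proof** Let $t<t'$. Apart from the endpoints, $\Lambda_t<\lambda<\Lambda_{t'}$ is equivalent to $t\le T(\lambda,s_\lambda)<t'$. Apply (14) to the indicator of this event times a continuous $\chi(\theta)\ge0$, and integrate over $\lambda\in[\varepsilon,1/\varepsilon]$. Since $D\ge0$, the argument for (16) proves the claim with $\Lambda_t$ and $\Lambda_{t'}$ truncated to this interval. The direction is constant near both ends of the path, so we may let $\varepsilon\downarrow0$. ■

### 5.2 Variable Signal Strength

In many applications some cases show the class effect more strongly than others. Consider

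$$x_i=c+y_i\tau_ie+\xi_i,\tag{20}$$

where the $\tau_i\ge0$ are random, independent of each other and of the noise. Their distribution is arbitrary and depends only on the class. If no intercept is fitted, we require $c=0$ and the same distribution in both classes. The likelihood ratio is nondecreasing in $e^Tx$, so $e$ is still the Bayes direction.

**Theorem 9** *For the SVM in model (20), $P_\lambda(\theta)$ is nondecreasing in $\lambda$ for every $\theta<\pi/2$.*

**Proof** Apply Theorem 6 given $\boldsymbol\tau=(\tau_i)$, and then average. The bound $\iint w|D|\le1/\lambda$ justifies this. The part of $w$ that depends on $\boldsymbol\tau$ is

$$G(\boldsymbol\tau)=\exp\Big\{-\frac12\sum_i\Big(\frac{y_iv_i}\rho-\tau_i\cos\theta\Big)^2-\frac{\sin^2\theta}{2\|r\|^2}\Big(\sum_i\alpha_i\tau_i\Big)^2\Big\}.$$

Since $D$ is linear in $\boldsymbol\tau$, it suffices to prove $D\ge0$ with $\tau_i$ replaced by $t_i=\mathrm E[\tau_iG(\boldsymbol\tau)]\in[0,\infty)$.

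Let $i\in\mathcal L$ and $k\in\mathcal E$, in the same class if there is an intercept. Then $y_iv_i\le y_kv_k$ and $\alpha_i\ge\alpha_k$. Suppose $\tau_k>\tau_i$, and exchange these two values. The first sum in $G$ does not decrease, since $\cos\theta>0$. The nonnegative sum $\sum_l\alpha_l\tau_l$ does not decrease either. So the exchange does not increase $G$. As $\tau_i$ and $\tau_k$ have the same distribution, it follows that $t_k\ge t_i$.

Without an intercept, each nonzero term of (11) is a nonnegative multiple of $t_k-\alpha_kt_i\ge0$. With an intercept, each nonzero term of (12) involves such a pair and an elbow point $l$ of the other class. It is a nonnegative multiple of

$$(t_k+t_l)(1+\alpha_l)-(t_i+t_l)(\alpha_k+\alpha_l)\ge0.$$

The averaged form of (16) finishes the proof. ■

### 5.3 The Size of the Effect

The two ends of the path can be far apart. Take model (2) without an intercept, and let $\sigma\to0$. Put $z_i=y_ix_i$, and let $k$ minimize $e^Tz_k$. For small $\sigma$ we have $z_k^T(z_i-z_k)>0$ for all $i\ne k$, so the maximal margin direction is that of $z_k$. The most regularized direction is that of the mean $\bar z$.

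The choice of $k$ is independent of the components orthogonal to $e$. Hence, in distribution,

$$\tau^2\theta_0^2\to\chi^2_{p-1},\qquad \tau^2\theta_\infty^2\to\chi^2_{p-1}/n.$$

In this limit the maximal margin direction is only as accurate as a single observation.

## 6. No Intercept and the Choice of Loss

Convexity of the loss does not suffice for monotonicity. For smooth losses, a log-concave slope is exactly the condition under which the path is monotone wherever the loss is placed on the margin axis.

**Theorem 10** *Fix $n,p\ge2$ and $\|\mu\|=1$, and fit no intercept. Let $\ell$ be $C^2$ with $\ell'<0$, and put $\kappa=-\ell''/\ell'$.*

1. *If the path is monotone for every $\sigma$, then $a\kappa(a)$ is nondecreasing on $(0,\infty)$.*
2. *The paths of all translates $\ell(\cdot+b)$ are monotone for every $\sigma$ if and only if $-\ell'$ is log-concave.*

**Proof** Absorbing signs into the noise, write $z_i=y_ix_i=e+\sigma\xi_i$. Let $\psi_\lambda$ be the angle between $\beta_\lambda$ and $\bar z$. Both vectors are almost surely nonzero.

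The law of $\theta_\lambda$ does not depend on $e$, so we may draw $e$ uniformly from the sphere. Its posterior density is proportional to $\exp(n\bar z^Te/\sigma^2)$. Its posterior mean is therefore $\eta\,\bar z/\|\bar z\|$, where $\eta\in[0,1]$ tends to 1 as $n\|\bar z\|/\sigma^2\to\infty$. Thus

$$\mathrm E\cos\theta_\lambda=\mathrm E[\eta\cos\psi_\lambda].$$

By rotation invariance we may fix $e$ again.

As $\sigma\to0$, $\beta_\lambda\to ae$, where $\lambda=-n\ell'(a)/a$. This relation is a decreasing bijection between $a>0$ and $\lambda>0$. By (3),

$$\lambda\beta_\lambda=\Big(\sum_i\alpha_i\Big)\bar z-\sigma\sum_i\big[\ell'(z_i^T\beta_\lambda)-\ell'(\bar z^T\beta_\lambda)\big](\xi_i-\bar\xi).$$

Put $\hat\Sigma=n^{-1}\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^T$. The mean value theorem gives

$$\psi_\lambda/\sigma^2\to a\kappa(a)\,\|(I-ee^T)\hat\Sigma e\|.$$

Also $\psi_\lambda\le C\sigma^2\sum_i\|\xi_i\|^2$ for a constant $C$. When $\sigma^2\sum_i\|\xi_i\|^2$ is small this follows from the same identity, since $\beta_\lambda$ is bounded uniformly in the data. Otherwise it follows from $\psi_\lambda\le\pi$. By dominated convergence,

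$$\mathrm E\cos\theta_\lambda=\mathrm E\eta-\frac{(n-1)(p-1)}{2n^2}\,[a\kappa(a)]^2\sigma^4+o(\sigma^4).$$

The first term does not depend on $\lambda$. If the path is monotone, the left side is nondecreasing in $\lambda$, and part 1 follows.

Applied to the translates, part 1 says that $(a-b)\kappa(a)$ is nondecreasing on $a>b$. Dividing by $-b$ and letting $b\to-\infty$ shows that $\kappa$ is nondecreasing, which is log-concavity of $-\ell'$. The converse is Theorem 1. ■

For example, $\ell(a)=e^{-a}+\frac1{10}e^{10(1-a)}$ is smooth, convex and decreasing. For this loss $a\kappa(a)$ exceeds 4 at $a=1/2$ and is below 3 at $a=2$. Its path is not monotone when $\sigma$ is small.

## 7. Discussion

The closest earlier results concern the limit $n,p\to\infty$ at a fixed ratio. Huang (2017) and Kammoun and Alouini (2021) characterize the SVM for Gaussian classes in that limit. Mai and Liao (2019) and Mignacco et al. (2020) treat general convex losses, and the latter find that infinite regularization is optimal for balanced spherical classes. Wang and Thrampoulidis (2020) and Tsigler et al. (2025) give finite-sample error bounds for ridge least squares, and study how the bounds vary with the penalty. We know of no earlier result that orders the SVM or logistic solutions at two arbitrary values of $\lambda$ for fixed $n$ and $p$.

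One comparison in Theorem 1 has a classical explanation. For balanced classes the most regularized SVM direction is the difference of the class means (Hastie et al., 2004; Carmichael and Marron, 2017), and optimality results for the associated rule go back at least to Das Gupta (1965). That argument does not compare two interior points of the path, or identify the worst one. Nor does it cover unbalanced classes or model (20).

Several of our tools are borrowed. Lemma 4 is a formula of Kac–Rice type. Such formulas were used for the densities of M-estimators by Skovgaard (1990), and for high-dimensional empirical risks by Maillard et al. (2020). Averaging rank-one updates by a differential operator is the device behind the mixed characteristic polynomials of Marcus et al. (2015). Our contribution is to apply these to the velocity of the path, where they yield the sums (11) and (12), and to determine the sign of those sums.

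The results concern linear classifiers and spherical noise. A known covariance $\Sigma$ is covered by using the penalty $\beta^T\Sigma\beta$. With the ordinary penalty the ordering can fail, since the mean difference need not converge to the Bayes direction $\Sigma^{-1}\mu$. We also make no claim about the SVM's own threshold, which Hastie et al. (2004) found to be erratic under heavy regularization. Part 3 of Corollary 2 gives a replacement for balanced classes. Whether Theorem 9 survives random label flips remains open, since our proof needs $\tau_i\ge0$.
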